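# Rigidity of the Squared-Slack Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia remark that squared-slack variables recover the first- and second-order conditions of nonlinear programming, at the cost of a regularity assumption. We ask whether another change of variables could avoid this cost. Call a $C^2$ substitution $x=\varphi(y)$ *faithful* if, for every objective, the first- and second-order necessary conditions in $y$ imply the Kuhn-Tucker and weak second-order conditions in $x$. Call it *nondegenerate* if some objective satisfies the second-order sufficient conditions in $y$ at the base point.

For a cone reducible feasible set, we prove that a faithful nondegenerate substitution exists exactly when the local cone is a product of Lorentz cones and of real, complex and quaternionic semidefinite cones. Its quadratic part in the slack directions must then be a squared slack over a Jordan algebra. For finitely many inequalities satisfying the Mangasarian-Fromovitz condition, reducible or not, such a substitution forces the cone of active gradients to have linearly independent generators. In linear programming the vertex must be simple. The number of auxiliary variables is unrestricted. An example shows that nondegeneracy cannot be omitted.

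## 1. Preliminaries.

Consider the program

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1.1}$$

where $X\subset\mathbb R^n$ is closed and $f$ is of class $C^2$. The tangent cone $T(x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in X$ and $t_k\downarrow0$. It will be convex at all points that we consider. Writing $K^*$ for the dual of a cone $K$, let

$$N(x)=T(x)^*,\qquad L(x)=N(x)^\perp=T(x)\cap-T(x).$$

We call $x$ a *second-order point* of (1.1) if

$$\nabla f(x)\in N(x), \tag{1.2a}$$

$$\liminf_k\frac{f(x_k)-f(x)}{t_k^2}\ge0\quad\text{whenever } x_k\in X,\ t_k\downarrow 0,\ \frac{x_k-x}{t_k}\to v\in L(x). \tag{1.2b}$$

Suppose that $X=\{x:g_i(x)\ge0\}$ and that $x$ is regular, i.e., the active gradients are linearly independent. Then (1.2a) is the Kuhn-Tucker condition. Condition (1.2b) says that the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients.

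A *substitution at* $\bar x$ is a $C^2$ map $\varphi$ from a neighborhood of the origin of some Euclidean space into $X$, with $\varphi(0)=\bar x$.

- It is *faithful* if, for every $f$ and every $y$ at which $f\circ\varphi$ has zero gradient and positive semidefinite Hessian, $\varphi(y)$ is a second-order point of (1.1).
- It is *nondegenerate* if, for at least one $f$, the function $f\circ\varphi$ has zero gradient and positive definite Hessian at $0$.

The second property is the usual hypothesis for quadratic convergence of Newton's method. Reformulations with auxiliary variables and regular equality constraints are covered by passing to a chart of the constraint manifold. At a regular point, the equations $g_i(x)=y_i^2$ give a substitution with both properties. Morshedi and Tapia (1987, Section 15) describe regularity as the price of this device. Our objective is to determine what other substitutions exist.

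We work in the standard setting for second-order conditions in conic programming (Bonnans and Shapiro (2000), Section 3.4.4). The set $X$ is *reducible* at $x$ if it agrees near $x$ with $G^{-1}(K)$, where $K$ is a pointed closed convex cone, $G$ is $C^2$, $G(x)=0$, and $DG(x)$ is onto. The *local cone* $K$ is linearly isomorphic to $T(x)/L(x)$. We have $L(x)=\ker DG(x)$ and, for $x'\in X$ near $x$,

$$N(x')=DG(x')^T\{\lambda\in K^*:\lambda^TG(x')=0\}. \tag{1.3}$$

Polyhedra, degenerate or not, are reducible everywhere. So are semidefinite cones, and pointed convex cones whose boundary is $C^2$ away from the apex.

If $X$ is reducible at all its points near $x$, then $K$ is reducible everywhere. To see this, let $G'$ be a reduction at a nearby point $x'$, and let $\sigma$ be a local right inverse of $G$ through $x'$. Since $\ker DG(x')\subset L(x')=\ker DG'(x')$, the map $G'\circ\sigma$ is a reduction of $K$ at $G(x')$. Scaling gives all other points of $K$.

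## 2. The Squared-Slack Substitutions.

For a linear space $\mathcal A$ of real symmetric $m\times m$ matrices, let $\mathcal A_+$ denote its positive semidefinite members. We use the inner product $\langle W,Y\rangle=\operatorname{tr}W^TY$.

The space $\mathcal A$ is a *Jordan algebra* if it contains $I$ and is closed under squaring. Together with $W$ and $Y$, it then contains $WY+YW$, $YWY$, and all polynomials in $W$. In particular it contains the spectral projections of $W$, and so $\mathcal A_+$ is self-dual in $\mathcal A$.

The cones $\mathcal A_+$ are, up to linear isomorphism, exactly the products of Lorentz cones and of positive semidefinite cones over $\mathbb R$, $\mathbb C$ and $\mathbb H$. This is the classification of Jordan, von Neumann and Wigner (1934) and Albert (1934).

Let $\pi$ be the orthogonal projection onto a Jordan algebra $\mathcal A$, and put

$$Q(y)=\pi(yy^T),\qquad\text{so that }\ \langle W,Q(y)\rangle=y^TWy\quad(W\in\mathcal A). \tag{2.1}$$

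We call $Q$ a *squared-slack substitution* if it maps $\mathbb R^m$ onto $\mathcal A_+$. This can always be arranged by replacing each $W$ with $m$ diagonal copies of itself, since $Q$ then becomes a multiple of $Y\mapsto\pi(YY^T)$. Diagonal matrices give $x_i=y_i^2$. The algebra of all symmetric matrices gives $x=YY^T$.

**PROPOSITION 2.1.** *If $Q$ is a squared-slack substitution, then $(a,y)\mapsto(a,Q(y))$ is a faithful nondegenerate substitution for $\mathbb R^k\times\mathcal A_+$ at the origin.*

*Proof.* The objective $|a|^2+\operatorname{tr}x$ gives nondegeneracy.

Let $(a,y)$ satisfy the first- and second-order necessary conditions for $f(a,Q(y))$. Put $x=Q(y)$ and $W=\nabla_xf(a,x)$. Then $\nabla_af=0$ and $Wy=0$.

Let $P$ be the spectral projection for the negative eigenvalues of $W$, and suppose that $P\ne0$. Choose $y'$ with $Q(y')=x+P$. For $Y\in\mathcal A$, (2.1) gives

$$|PYy'|^2=|PYy|^2+\|PYP\|^2 .$$

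The kernel of $Y\mapsto PYy'$ is therefore contained in that of $Y\mapsto PYy$. The inclusion is strict, because $Py=0$. Hence $P\mathcal Ay$ is a proper subspace of the range of $P$.

Take a nonzero $s$ in this range orthogonal to $P\mathcal Ay$. Then $Q(y+ts)=x+t^2Q(s)$ and $s^TWs<0$, contrary to the second-order condition. Thus $W\succeq0$ and $Wx=0$, which gives (1.2a).

Now let $((a_k,x_k)-(a,x))/t_k\to d=(u,v)$, with $v\in L(x)$. The map $Y\mapsto xY+Yx$ is self-adjoint on $\mathcal A$. A matrix in its kernel satisfies $xY=0$, so its positive and negative parts lie in $N(x)$. It follows that $v=xY+Yx$ for some $Y\in\mathcal A$.

For $h=Yy$ we have $DQ(y)h=v$ and $h^TWh=\langle YWY,x\rangle$. Expanding the inequality $\langle(I-t_kY)W(I-t_kY),x_k\rangle\ge0$ gives $\langle W,x_k\rangle\ge t_k^2h^TWh+o(t_k^2)$. The lower limit in (1.2b) is therefore at least $h^TWh+\frac12d^T\nabla^2f\,d$. This is half the second derivative of $f(a,Q(y))$ in the direction $(u,h)$, and so it is nonnegative. ∎

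## 3. Rigidity Results.

**THEOREM 3.1.** *Let $X$ be reducible at all its points near $\bar x$, and let $K$ be its local cone at $\bar x$. The following are equivalent.*

*(i) There is a faithful nondegenerate substitution at $\bar x$, in some number of variables.*

*(ii) $K$ is linearly isomorphic to a product (possibly empty) of Lorentz cones and of positive semidefinite cones over $\mathbb R$, $\mathbb C$ and $\mathbb H$.*

*Moreover, in suitable local coordinates every substitution as in (i) has the form $(a,y)\mapsto(a,\psi(a,y))$, where*

$$\psi(0,y)=Q(y)+o(|y|^2)$$

*and $Q$ is a squared-slack substitution.*

For ordinary nonlinear programs we obtain a necessary condition without assuming reducibility.

**THEOREM 3.2.** *Let $X=\{x:g_i(x)\ge0,\ i=1,\dots,p\}$, with $g_i$ of class $C^2$. Assume the Mangasarian-Fromovitz condition at $\bar x$: some $v$ satisfies $\nabla g_i(\bar x)^Tv>0$ for all active $i$. If there is a faithful nondegenerate substitution at $\bar x$, then the cone generated by the active gradients is generated by a linearly independent subset of them.*

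In particular, a vertex of a polytope admits a faithful nondegenerate substitution if and only if it is simple.

The implication (ii)⇒(i) in Theorem 3.1 is Proposition 2.1. The converse has three parts. In Section 4 we pass from $\varphi$ to its quadratic part, which is described by a space $\mathcal A$ of symmetric matrices. In Section 6 a topological argument shows that every kernel of a matrix in $\mathcal A$ is the kernel of a matrix in $\mathcal A_+$. In Sections 7 and 8 we deduce that $\mathcal A$ is closed under squaring.

## 4. The Quadratic Part of a Faithful Substitution.

Let $\varphi$ be a faithful nondegenerate substitution at $\bar x=0$.

**LEMMA 4.1.** *For every $y$, the range of $D\varphi(y)$ is $L(\varphi(y))$.*

*Proof.* Put $x=\varphi(y)$. The range is contained in $T(x)\cap-T(x)=L(x)$. Let $v\in L(x)$ be orthogonal to the range, and take $f(x')=-(v^T(x'-x))^2$. Then $f\circ\varphi$ has zero gradient and zero Hessian at $y$. Condition (1.2b) in the direction $v$ gives $v=0$. ∎

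Split $\mathbb R^n=L(0)\oplus L(0)^\perp$ and write $T(0)=L(0)\oplus K$. By Lemma 4.1, a $C^2$ change of variables puts $\varphi$ in the form $(a,\psi(a,y))$, with $y\in\mathbb R^m$ and $D\psi(0,0)=0$. As $\varepsilon\downarrow0$, the maps

$$\psi_\varepsilon(y)=\varepsilon^{-2}\psi(0,\varepsilon y)$$

converge in $C^2$ on bounded sets to a quadratic map $Q$ with values in $K$. For $w\in L(0)^\perp$, define the symmetric matrix $A(w)$ by $w^TQ(y)=y^TA(w)y$.

Nondegeneracy makes some $A(w_0)$ positive definite. After a linear change of $y$ we have $A(w_0)=I$, i.e., $w_0^TQ(y)=|y|^2$.

**LEMMA 4.2.** *We have $A(w)\succeq0$ if and only if $w\in K^*$. Consequently $K$ is the convex hull of $Q(\mathbb R^m)$.*

*Proof.* If $w\in K^*$, then $A(w)\succeq0$ because $Q$ has values in $K$. If $A(w)\succ0$, then $w^T\psi(a,y)+\kappa|a|^2$ has zero gradient and positive definite Hessian at the origin for large $\kappa$. Faithfulness gives $w\in K^*$. The semidefinite case follows by adding a small multiple of $w_0$.

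The convex hull of $Q(\mathbb R^m)$ is a cone with a compact base. It is therefore closed, and its dual is $K^*$. ∎

The next lemma says that the higher-order terms of $\psi$ cannot remove the critical values of $Q$.

**LEMMA 4.3.** *Suppose that $A(w)z=0$. Then there are $\varepsilon_k\downarrow0$, bounded $y_k$, and $w_k\to w$ such that*

$$\psi_{\varepsilon_k}(y_k)\to Q(z),\qquad w_k^TD\psi_{\varepsilon_k}(y_k)=0.$$

*Proof.* Write $y=u+v$, with $u\in\ker A(w)$ and $v\perp\ker A(w)$. Given a small $\delta>0$, choose $\varepsilon\le\delta$ so that $\|\psi_\varepsilon-Q\|_{C^2}\le\delta^2$ on the ball of radius $|z|+3$. The function

$$g(y)=w^T\psi_\varepsilon(y)+\delta\,|\psi_\varepsilon(y)-Q(z)|^2$$

differs by $O(\delta)$ in $C^2$ from $v^TA(w)v$, which is nonsingular in $v$. By the contraction principle, $\nabla_vg=0$ has a $C^1$ solution $v(u)=O(\delta)$ for $|u|\le|z|+1$. Hence

$$g(u+v(u))=\delta\,|Q(u)-Q(z)|^2+O(\delta^2).$$

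Comparison with $u=z$ shows that a minimizer over $|u|\le|z|+1$ satisfies $|Q(u)-Q(z)|^2=O(\delta)$. Since $|u|^2=w_0^TQ(u)$, the minimizer is interior. Thus $y=u+v(u)$ is a critical point of $g$, i.e., the vector $w+2\delta(\psi_\varepsilon(y)-Q(z))$ annihilates the range of $D\psi_\varepsilon(y)$. Now let $\delta\downarrow0$. ∎

## 5. The Price of Regularity.

*Proof of Theorem 3.2.* Here $T(0)$ is the linearized cone, and $K$ is polyhedral with nonempty interior in $L(0)^\perp$.

We first show that

$$w\ne0,\ A(w)z=0\quad\Longrightarrow\quad Q(z)\in\partial K. \tag{5.1}$$

At the points $(0,\varepsilon_ky_k)$ of Lemma 4.3, $D\varphi$ is not onto. By Lemma 4.1 their images are boundary points of $X$. Along a subsequence, one fixed active constraint $g_i$ vanishes at these images. Dividing by $\varepsilon_k^2$ gives $\nabla g_i(0)^TQ(z)=0$, which proves (5.1).

Let $e_1,\dots,e_q$ generate the extreme rays of $K$. By Lemma 4.2 we have $e_i=Q(z_i)$ for some $z_i$. If $w\in K^*$ and $w^Te_i=0$, then $A(w)z_i=0$. Because $K$ is polyhedral, such $w$ span $e_i^\perp$. Thus $A(w)z_i=0$ for all $w\perp e_i$.

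For $i\ne j$, the hyperplanes $e_i^\perp$ and $e_j^\perp$ together span the whole space. Hence $z_i^TA(w)z_j=0$ for every $w$. It follows that $Q(\sum_{i\in J}z_i)=\sum_{i\in J}e_i$ for every index set $J$.

If $|J|=\dim K-1$, some $w\neq0$ is orthogonal to all $e_i$ with $i\in J$. By (5.1), their sum lies in $\partial K$. A triangulation of $K$ using its extreme rays therefore has no interior wall, and so it consists of one simplicial cone. The dual cone $N(0)$ is then simplicial as well, and its extreme rays are generated by active gradients. ∎

## 6. The Role of Surjectivity.

We return to the hypotheses of Theorem 3.1. The definitions of Section 1 are invariant under $C^2$ changes of coordinates and depend only on the restriction of $f$ to $X$. We may therefore assume that $X=\mathbb R^k\times K$, where $K\neq\{0\}$ has nonempty interior and is reducible everywhere.

By Lemma 4.2, the map $w\mapsto A(w)$ is injective. We identify $w$ with its matrix and let $\mathcal A$ be the resulting space, so that $K^*=\mathcal A_+$. From now on $N$ and $L$ refer to $K$. Observe that

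$$N(Q(z))=\{P\in\mathcal A_+:Pz=0\}.$$

**LEMMA 6.1.** *The map $Q$ is onto $K$, and*

$$W\in\mathcal A,\ Wz=0\quad\Longrightarrow\quad W\in\operatorname{span}N(Q(z)). \tag{6.1}$$

*Proof.* Let $B$ be a small closed ball about the origin in the $(a,y)$ variables. By nondegeneracy, $\varphi\ne0$ on $\partial B$. For small $x\in X$, the minimum of $|\varphi-x|^2$ over $B$ is therefore attained in the interior. Faithfulness and the convexity of $X$ make this minimum zero.

Thus every small $x\in K$ equals $\psi(0,y)$ for some $(0,y)\in B$. Since $w_0^T\psi(0,y)\ge|y|^2/2$ there, rescaling and passing to the limit shows that $Q$ is onto.

By Lemma 4.1, $w\in\operatorname{span}N(\psi(0,y))$ if and only if $w^TD_y\psi(0,y)=0$. Compactness of $B$ and homogeneity now show that the set

$$\{(x,w):x\in K,\ w\in\operatorname{span}N(x)\}$$

is closed. Lemma 4.3 gives (6.1). ∎

Call a subspace $V\subset\mathbb R^m$ *saturated* if $Q^{-1}(Q(V))=V$. By (6.1), the kernel of every $W\in\mathcal A$ is saturated.

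**LEMMA 6.2.** *If $\Sigma$ is the unit sphere of a nonzero saturated subspace $V$, then $Q(\Sigma)$ is convex.*

*Proof.* By Lemma 6.1, $Q$ is a proper surjective submersion over $\operatorname{int}K$. By Ehresmann's theorem it is a fiber bundle there. The base is convex, so there is a continuous map $s$ on $\operatorname{int}K$ with $Q(s(x))=x$.

We use induction on $\dim V$. Let $C$ be the convex hull of $Q(\Sigma)$. We may assume that $C$ is not a point, so that $\dim V\ge2$.

The minimizers on $\Sigma$ of a nonconstant function $w^TQ$ form the unit sphere of a smaller saturated subspace. By induction, every proper exposed face of $C$ lies in $Q(\Sigma)$. Hence so does the relative boundary $\partial C$.

Suppose that some point of $C$ is not in $Q(\Sigma)$. Radial projection from this point gives a retraction $\rho:Q(\Sigma)\to\partial C$.

Fix $e\in\operatorname{int}K$. Since $Q$ is proper and $Q^{-1}(Q(\Sigma))=\Sigma$, the distance from $s(x+\eta e)$ to $\Sigma$ tends to zero as $\eta\downarrow0$, uniformly for $x\in\partial C$. Let $\sigma(x)$ be the nearest point of $\Sigma$. For small $\eta$, the composition

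$$\partial C\xrightarrow{\ \sigma\ }\Sigma\xrightarrow{\ Q\ }Q(\Sigma)\xrightarrow{\ \rho\ }\partial C$$

is continuous and close to the identity. It is therefore homotopic to the identity.

On the other hand, $Q(-z)=Q(z)$, so the middle map factors through the double covering of projective space by $\Sigma$. This covering induces zero on reduced homology mod 2. The reduced homology of the sphere $\partial C$ is not zero, and we have a contradiction. ∎

**PROPOSITION 6.3.** *For every $W\in\mathcal A$ there is $P\in\mathcal A_+$ with $\ker P=\ker W$.*

*Proof.* If $W$ is nonsingular, take $P=I$. Otherwise apply Lemma 6.2 to $V=\ker W$, and choose $z\in\Sigma$ with $Q(z)$ in the relative interior of $Q(\Sigma)$.

Every member of $N(Q(z))$ vanishes on $Q(\Sigma)$ and hence annihilates $V$. By (6.1), $W$ is a linear combination of finitely many such matrices. Their sum has kernel exactly $V$. ∎

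## 7. Minimal Kernels and Frames.

It remains to prove a statement about matrices.

**PROPOSITION 7.1.** *Let $\mathcal A$ be a linear space of symmetric matrices containing $I$. Suppose that*

*(a) every kernel of a matrix in $\mathcal A$ is the kernel of a matrix in $\mathcal A_+$;*

*(b) the dual cone $K$ of $\mathcal A_+$ is reducible everywhere.*

*Then $\mathcal A$ is a Jordan algebra.*

The proof occupies this section and the next. As before, $Q(y)$ denotes the functional $W\mapsto y^TWy$, and $K$ is the convex hull of these functionals.

The hypotheses survive any congruence that takes a positive definite member of $\mathcal A$ to $I$. So does the conclusion, since it is equivalent to $WP^{-1}W\in\mathcal A$ for all $W\in\mathcal A$ and all positive definite $P\in\mathcal A$. We use induction on $\dim\mathcal A$, and may assume that $\dim\mathcal A\ge2$.

For a subspace $U\ne0$, let $\mathcal A_U=\{W\in\mathcal A:WU=0\}$. If $P\succeq0$ has the same kernel as $W$, then $W+tP\succeq0$ for large $t$. Hence by (a), $\mathcal A_U$ is spanned by its positive semidefinite members.

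These members form the cone $N(x)$, where $x=\sum Q(u_i)$ for a basis $u_i$ of $U$. The dual of this cone, taken in its span, is the local cone of $K$ at $x$. By Section 1 it is reducible everywhere.

The induction hypothesis thus applies to $\mathcal A_U$. Once the common kernel is discarded and any positive definite member is normalized to the identity, $\mathcal A_U$ is a Jordan algebra. Spectral projections give two consequences.

*Fact 1.* Every singular $W\in\mathcal A$ is a difference $W_+-W_-$ of members of $\mathcal A_+$, where the rank of $W_-$ is the number of negative eigenvalues of $W$.

*Fact 2.* If $P\in\mathcal A_U$ is positive semidefinite, there is a positive semidefinite $P'\in\mathcal A_U$ whose range is a complement of the range of $P$ in the joint range of $\mathcal A_U$.

A *minimal kernel* is a minimal member of the family of nonzero kernels of matrices in $\mathcal A$. It is a proper subspace, because $\dim\mathcal A\ge2$.

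**LEMMA 7.2.** *Let $E=\ker P$ be a minimal kernel, with $P\in\mathcal A_+$, and let $\mu=\dim E$.*

*(i) Every singular $W\in\mathcal A$ near $P$ has a kernel of dimension $\mu$.*

*(ii) For $W\in\mathcal A$, let $W_E$ be its compression to $E$ and $B$ its block from $E$ to $E^\perp$. Then $W_E$ and $B^T(P|_{E^\perp})^{-1}B$ are scalar matrices.*

*(iii) There is $R\in\mathcal A_+$ with $\mathbb R^m=E\oplus\ker R$.*

*Proof.* Suppose that $W_k\to P$ in $\mathcal A$ and $W_ku_k=0$, with unit vectors $u_k\to u\in E$. Put $x_k=Q(u_k)$ and $x=Q(u)$. By minimality, every member of $N(x)$ annihilates $E$. Hence $P$ lies in the relative interior of $N(x)$.

Let $G$ reduce $K$ at $x$ to a cone $C$. Since $W_k\in\operatorname{span}N(x_k)$, formula (1.3) gives

$$W_k=DG(x_k)^T\lambda_k,\qquad\lambda_k^TG(x_k)=0.$$

The $\lambda_k$ converge to the multiplier of $P$, which is interior to $C^*$. Thus $W_k\in N(x_k)\subset\mathcal A_+$ for large $k$.

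We conclude that every singular member of $\mathcal A$ near $P$ is positive semidefinite. For any $W\in\mathcal A$ near $P$, apply this to $W-\tau I$, where $\tau$ is the $\mu$th smallest eigenvalue of $W$. It follows that the $\mu$ smallest eigenvalues of $W$ coincide. This proves (i).

To first order, the small eigenvalues of $P+tW$ are those of $tW_E$. Hence $W_E$ is scalar. Subtracting a multiple of $I$, we may assume that $W_E=0$. To second order, the small eigenvalues are then those of $-t^2B^T(P|_{E^\perp})^{-1}B$. This proves (ii).

Finally, let $\tau$ be the smallest positive eigenvalue of $P$. By Fact 1, $P-\tau I=W_+-R$ with $R$ of rank $\mu$. Since $R\succeq\tau I-P$, the matrix $R$ is positive definite on $E$. This proves (iii). ∎

A *partial frame* is a family of nonzero members of $\mathcal A_+$ with linearly independent ranges. It is a *frame* if these ranges span $\mathbb R^m$.

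Every partial frame extends to a frame. Indeed, if its sum $S$ is singular, choose a minimal kernel $E\subset\ker S$. If $E\ne\ker S$, adjoin the matrix given by Fact 2 in $\mathcal A_E$. Then adjoin the matrix $R$ of Lemma 7.2(iii).

Let $r$ be the largest size of a frame, and call frames of this size *full*. Given a full frame $P_1,\dots,P_r$, normalize its sum to $I$. The $P_i$ are then the projections onto mutually orthogonal subspaces $E_i$. Each $E_i=\ker(I-P_i)$ is a minimal kernel, for otherwise the procedure above would add two members to $\{P_j:j\ne i\}$.

Write $W_{ji}$ for the block of $W$ from $E_i$ to $E_j$. Apply Lemma 7.2(ii) to $\sum_{j\ne i}p_jP_j$, with arbitrary $p_j>0$. For every $W\in\mathcal A$ and all $i\neq j$ we obtain that

$$W_{ii}\ \text{ and }\ W_{ji}^TW_{ji}\ \text{ are scalar.} \tag{7.1}$$

Since $i$ and $j$ may be interchanged, every nonzero block is a multiple of a square orthogonal matrix.

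## 8. Closure Under Squaring.

Fix a full frame. For $i\ne j$, introduce the following spaces.

- $\mathcal B_{ji}$ is the space of all blocks $W_{ji}$ with $W\in\mathcal A$.
- $\mathcal A_{ij}$ consists of the members of $\mathcal A$ supported in the blocks $(i,j)$ and $(j,i)$. Its dimension is $n_{ij}$.
- $\mathcal S_i$ consists of the members of $\mathcal A$ supported in the off-diagonal blocks of row and column $i$.

Observe that $n_{ij}+2$ is the dimension of the space of members of $\mathcal A$ with range in that of $P_i+P_j$. Thus $n_{ij}$ does not depend on the normalization.

**LEMMA 8.1.** *Every element of $\mathcal B_{ji}$ is the $(j,i)$ block of a member of $\mathcal S_j$.*

*Proof.* Let $x=Q(u)$ for a unit vector $u\in E_i$. By (7.1), $Q(E_i)$ is the ray through $x$. Let $\mathcal T$ be the space of blocks from $E_i$ to $E_i^\perp$ of members of $\mathcal A$. Then

$$\dim\mathcal T=\dim\mathcal A-\dim\mathcal A_{E_i}-1=\dim L(x)-1.$$

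Let $G$ reduce $K$ at $x$. For $v\in L(x)$, choose a $C^2$ curve $x(t)$ in $G^{-1}(0)$ with $x(0)=x$ and $\dot x(0)=v$. For $j\ne i$, write $P_j=DG(x)^T\lambda_j$ and put

$$P_j(t)=DG(x(t))^T\lambda_j .$$

By (1.3), $P_j(t)\in N(x(t))\subset\mathcal A_+$.

The sum of the $P_j(t)$ is orthogonal to $x(t)\neq0$, so it is singular. By Lemma 7.2(i), its kernel $E(t)$ has constant dimension. Thus $E(t)$ is the graph of a map $t\Gamma+o(t)$ from $E_i$ to $E_i^\perp$. Differentiating $P_j(t)E(t)=0$ gives

$$-\dot P_j(0)\big|_{E_i}=P_j\Gamma. \tag{8.1}$$

Since $P_j(t)\succeq0$ for both signs of $t$, the compression of $\dot P_j(0)$ to $E_j^\perp$ vanishes. After subtracting a multiple of $P_j$, the matrix $-\dot P_j(0)$ is therefore a member of $\mathcal S_j$ with $(j,i)$ block $P_j\Gamma$.

Summing (8.1) over $j$ shows that $v\mapsto\Gamma$ is a linear map from $L(x)$ to $\mathcal T$. It remains to show that this map is onto.

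The point $x(t)$ is a sum of points of $Q(E(t))$. If $\Gamma=0$, it is within $o(t)$ of the ray through $x$, and so $v$ is a multiple of $x$. The kernel of the map thus has dimension at most one, and the dimension count above completes the proof. ∎

**LEMMA 8.2.** *If $W\in\mathcal S_i$ and $i,j,k$ are distinct, then $W_{ji}W_{ki}^T\in\mathcal B_{jk}$.*

*Proof.* We may assume that both blocks are nonzero. Let $B$ be the block of $W$ from $E_i$ to $E_i^\perp$. It is injective, and $W$ has range $E_i\oplus BE_i$.

By (a), some $P\in\mathcal A_+$ has the same range. Its compression to $E_i^\perp$ is $BHB^T$ for a positive definite $H$. By (7.1), $W_{ji}HW_{ji}^T$ is scalar, and hence so is $H$. The $(j,k)$ block of $P$ is therefore a positive multiple of $W_{ji}W_{ki}^T$. ∎

Let $\mathcal C_i$ be the orthogonal complement of $\bigoplus_{k\ne i}\mathcal A_{ik}$ in $\mathcal S_i$.

Suppose that $W\in\mathcal S_i$ and $W_{ki}=0$ for some $k\ne i$. Then $W$ lies in the Jordan algebra $\mathcal A_{E_k}$, which also contains each $P_iWP_j+P_jWP_i$. Hence $W\in\bigoplus_j\mathcal A_{ij}$. It follows that $W\mapsto W_{ki}$ is injective on $\mathcal C_i$.

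Together with Lemma 8.1, this gives $\dim\mathcal B_{ki}=n_{ik}+\dim\mathcal C_i$. By symmetry, all the $\mathcal C_i$ have the same dimension $c$, and

$$\dim\mathcal B_{ki}=n_{ik}+c. \tag{8.2}$$

**LEMMA 8.3.** *If the full frame and its numbering are chosen to maximize $n_{12}$, then $c=0$.*

*Proof.* Suppose that $c>0$. Then $r\ge3$. Interchanging the indices 1 and 2 if necessary, assume that $n_{13}\ge n_{23}$. We will construct a full frame with a larger value of $n_{12}$.

Let $\mathcal V=\mathcal A_{12}\oplus\mathcal A_{13}\oplus\mathcal C_1$. The map $Y\mapsto(Y_{21},Y_{31})$ is injective on $\mathcal V$. Choose a nonzero $W\in\mathcal C_1$ maximizing $\|W_{21}\|/\|W_{31}\|$. There is then $\lambda>0$ such that

$$\langle Y_{21},W_{21}\rangle=\lambda\langle Y_{31},W_{31}\rangle\qquad(Y\in\mathcal V). \tag{8.3}$$

On $\mathcal C_1$ this is the stationarity condition. On the other two summands both sides vanish.

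Let $\mathcal V'$ be the hyperplane of $\mathcal V$ on which both sides of (8.3) vanish. It does not contain $W$. Polarizing Lemma 8.2 shows that

$$\Theta(Y)=Y_{21}W_{31}^T+W_{21}Y_{31}^T$$

lies in $\mathcal B_{23}$. By (7.1), $\Theta(\mathcal V')$ is orthogonal to the nonzero element $W_{21}W_{31}^T$ of $\mathcal B_{23}$. By (8.2), the kernel of $\Theta$ on $\mathcal V'$ therefore has dimension at least

$$(n_{12}+n_{13}+c-1)-(n_{23}+c-1)\ge n_{12}.$$

Let $Y$ be in this kernel, and put $Z=W_{31}^{-1}Y_{31}$. Polarizing (7.1) shows that $Z+Z^T$ is scalar. Its trace is zero, so $Z^T=-Z$. The equation $\Theta(Y)=0$ now gives $W_{21}^{-1}Y_{21}=Z$.

Adjoining $W$ to this kernel, we obtain a subspace $\mathcal V''\subset\mathcal V$ of dimension at least $n_{12}+1$. Each of its members satisfies, for some $Z$,

$$Y_{21}=W_{21}Z,\qquad Y_{31}=W_{31}Z.$$

All these matrices annihilate the nonzero subspace

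$$U=\{u_2+u_3\in E_2\oplus E_3:\ W_{21}^Tu_2+W_{31}^Tu_3=0\}.$$

So do $P_1$ and the $P_l$ with $l\ge4$.

Apply Fact 2 in $\mathcal A_U$ to $P_1+\sum_{l\ge4}P_l$. The resulting matrix $P'$ is nonzero, because $W\in\mathcal A_U$ and $W_{21}\ne0$. The partial frame $P_1,P',P_4,\dots,P_r$ has $r-1$ members and a singular sum. It therefore extends to a full frame. Let $\mathcal A'$ be the off-diagonal space of the pair $(P_1,P')$ in this new frame.

Take the sum of these $r-1$ members as the identity of the Jordan algebra $\mathcal A_U$, and decompose $Y\in\mathcal V''$ into its blocks. Each symmetric pair of blocks belongs to $\mathcal A_U$. The quadratic form of $Y$ vanishes on $\ker P_1$, so

$$Y=\alpha P_1+Y'+\sum_{l\ge4}Y_l ,$$

where $Y'\in\mathcal A'$ and $Y_l$ has range in that of $P_1+P_l$.

If $Y'=0$, then $Y_{21}=Y_{31}=0$, and so $Y=0$. Hence $\dim\mathcal A'\ge n_{12}+1$. This contradicts the choice of frame. ∎

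*Proof of Proposition 7.1.* Use the frame of Lemma 8.3. By (7.1) and (8.2), $\mathcal A$ consists of all symmetric matrices with scalar diagonal blocks and with off-diagonal blocks in the spaces $\mathcal B_{jk}$.

Let $W\in\mathcal A$. The diagonal blocks of $W^2$ are scalar by (7.1). For $j\neq k$, the block $(W^2)_{jk}$ is a multiple of $W_{jk}$ plus $\sum_{i\ne j,k}W_{ji}W_{ki}^T$. It lies in $\mathcal B_{jk}$ by Lemma 8.2. Thus $W^2\in\mathcal A$. ∎

*Proof of Theorem 3.1.* Assume (i). By Propositions 6.3 and 7.1, the space $\mathcal A$ of Section 6 is a Jordan algebra. Identify it with its dual by the trace inner product. Then $K=\mathcal A_+$, which gives (ii). The map $Q$ has the form (2.1), and it is onto by Lemma 6.1. The converse is Proposition 2.1. ∎

## 9. The Role of Nondegeneracy.

Consider the cone $K=\{x\in\mathbb R^3:|x_1|+|x_2|\le x_3\}$, whose apex is not simple. Its generators are

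$$e_1=(1,0,1),\quad e_2=(0,1,1),\quad e_3=(-1,0,1),\quad e_4=(0,-1,1).$$

The obvious substitution $x=\sum z_i^2e_i$ is nondegenerate but not faithful. At $z=(t,0,t,0)$, $t\neq0$, it misses the negative curvature of $f=-x_2^2$ at an interior point. Theorem 3.1 says that no nondegenerate substitution repairs this defect.

A degenerate substitution does repair it. For $|z_i|<1$ and $b\in\mathbb R^3$ with $|b|<1$, let

$$\varphi(z,b)=\sum_iz_i^2e_i+s\,b,\qquad s=z_1^2z_3^2+z_2^2z_4^2. \tag{9.1}$$

**PROPOSITION 9.1.** *The map (9.1) is a faithful substitution for $K$ at the origin.*

*Proof.* We have $\sum z_i^2e_i-s(0,0,2)\in K$ and $(0,0,2)+b\in\operatorname{int}K$. Hence $\varphi$ maps into $K$. Where $s>0$, it is a submersion into the interior, and the required implication holds.

Where $s=0$, symmetry allows us to assume that $z_3=z_4=0$, and that $z_2\ne0$ only if $z_1\ne0$. Let $w$ be the gradient of $f$ at the image of a point satisfying the necessary conditions.

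- If $z=0$, then $w^Te_i\ge0$ for all $i$.
- If only $z_1$ is nonzero, then $w^Te_1=0$, $w^Te_2\ge0$ and $w^Te_4\ge0$. Since $e_3=e_2+e_4-e_1$, we also have $w^Te_3\ge0$.
- If $z_1z_2\ne0$, then $w=\lambda(-1,-1,1)$. The condition in the variable $z_3$ reads $w^T(e_3+z_1^2b)\ge0$, which gives $\lambda\ge0$.

Thus (1.2a) holds. The nonzero $z_i$ parametrize the face containing $x$, and this face spans $L(x)$. Hence $\nabla^2f(x)$ is positive semidefinite on $L(x)$. Since $w^T(x_k-x)\ge0$ for $x_k\in K$, condition (1.2b) follows. ∎

## 10. General Comments.

Nondegeneracy is required only at the base point and only for one objective. The substitution $YY^T$ satisfies it at the apex of the semidefinite cone, although rotations of $Y$ make its Hessians singular elsewhere. Theorem 3.1 therefore decides, for any pointed reducible cone $K$, whether the constraint $x\in K$ has a slack variable with these two properties. For example, the epigraph of the $\ell_p$ norm on $\mathbb R^n$, $n\ge2$, has none when $p=1$ or $2<p\le\infty$.

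Faithfulness concerns all objectives. A substitution excluded by our results may still serve well for a restricted class, such as convex objectives. We have not classified degenerate substitutions. Beyond Theorem 3.2, we make no claim about sets that are not reducible.

## 11. A Historical Overview.

Squared slacks are traditionally associated with Valentine (1937). Tapia (1980) studied their use in Newton-type methods, and Morshedi and Tapia (1987) derived the Karmarkar algorithm from them.

The correspondence between second-order conditions for scalar slacks is treated by Bertsekas (1999, Section 3.3.2), Fukuda and Fukushima (2017), and Ding and Wright (2023, Theorem 3.3). Li, McKenzie and Yin (2023) treat the simplex. The matrix substitution is that of Burer and Monteiro (2003), and its second-order theory is developed by Ding and Wright (2025). Lourenço, Fukuda and Fukushima (2018) use Jordan squares as slacks on symmetric cones. Proposition 2.1 belongs to this line of work and is included for completeness.

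Levin, Kileel and Boumal (2025) give a general theory of smooth parametrizations. They characterize when a given map sends second-order points to first-order points, and they show that submersions preserve stationarity of every order. We know of no earlier result that determines which sets admit a substitution preserving the second-order conditions, or that recovers the squared slack from this property.

Jordan algebras have been recovered from other properties of quadratic forms. Jensen (1988) obtains them from closure under inversion. Mendes and Radeschi (2020) obtain them from foliations with equidistant leaves. Our hypotheses involve no metric and no algebraic closure property.

Several of our tools are borrowed. Lemma 4.3 combines Lyapunov-Schmidt reduction with minimization, as in the variational bifurcation theory of Böhme (1972). The induction over faces in Lemma 6.2 follows the top-set method of Kuiper (1970). The block decompositions of Section 8 are modeled on the Peirce decomposition of Jordan, von Neumann and Wigner (1934).
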